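# Q-Superlinear Convergence of Primal-Dual Interior Point BFGS Methods without Convexity, for Overestimating Initial Matrices and Most Starting Points

Claude

*Autonomous unpublished manuscript*

**Abstract** The BFGS update is usually modified in constrained optimization, because the Hessian of the Lagrangian may be indefinite at a solution. We show that the fraction-to-the-boundary rule of a primal-dual interior point method can make such modifications unnecessary. The analysis is local, at a Karush-Kuhn-Tucker point that satisfies the standard regularity conditions. The initial matrix is positive definite and exceeds the Hessian, as a large multiple of the identity does. The fraction to the boundary differs from one by the exact order $\varepsilon^\tau$, where $\varepsilon$ is the residual and $0<\tau\le 1/4$, and the barrier parameter is correspondingly small. For an explicit set of starting points, every update from the convex Broyden class then satisfies the curvature condition, the matrices stay uniformly positive definite, and the convergence is Q-superlinear in $(x,y,z)$, in $(x,z)$ and in $x$. This set is nonempty when the tangent space has dimension at least two and the initial matrix is not proportional to the Hessian on it. In that case, if only the first update is omitted, the result holds for all but a fraction $O(r^\tau)$ of the interior starting points within distance $r$ of the solution.

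## 1. Introduction

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)=0,\ \ x\ge 0, \tag{1.1}$$

with $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$. Write $w=(x,y,z)$ and $L(w)=f(x)-y^tg(x)-z^tx$. Let $A(x)$ be the Jacobian of $g$, let $X=\operatorname{diag}(x)$ and $Z=\operatorname{diag}(z)$, and let $e$ be the vector of ones. Put

$$r_0(w)=\begin{pmatrix}\nabla_xL(w)\\ g(x)\\ XZe\end{pmatrix},\qquad J(w,G)=\begin{pmatrix}G&-A(x)^t&-I\\ A(x)&O&O\\ Z&O&X\end{pmatrix},\qquad \hat e=\begin{pmatrix}0\\0\\e\end{pmatrix}.$$

The Karush-Kuhn-Tucker (K-K-T) conditions are $r_0(w)=0$, $x\ge0$, $z\ge0$. The Broyden family of updates is

$$\mathcal B_\phi(G,s,q)=G-\frac{Gss^tG}{s^tGs}+\frac{qq^t}{q^ts}+\phi\,(s^tGs)\,hh^t,\qquad h=\frac q{q^ts}-\frac{Gs}{s^tGs}. \tag{1.2}$$

Its convex class $0\le\phi\le1$ runs from BFGS ($\phi=0$) to DFP ($\phi=1$). We study the following method of Yamashita and Yabe [16, 17].

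**Algorithm I**

Start from $w_0$ with $x_0>0$, $z_0>0$ and a symmetric matrix $G_0$. For $k=0,1,2,\dots$:

*Step 1.* Choose $\mu_k\ge0$, $\gamma_k\in(0,1)$ and $\phi_k\in[0,1]$.

*Step 2.* Solve $J(w_k,G_k)\Delta w_k=-r_0(w_k)+\mu_k\hat e$.

*Step 3.* Set $w_{k+1}=w_k+(\alpha_{xk}\Delta x_k,\alpha_{yk}\Delta y_k,\alpha_{zk}\Delta z_k)$. The step sizes are at most one and cover at most the fraction $\gamma_k$ of the way to the boundary (see Section 3).

*Step 4.* Set $G_{k+1}=\mathcal B_{\phi_k}(G_k,s_k,q_k)$, where $s_k=x_{k+1}-x_k$ and $q_k=\nabla_xL(w_{k+1})-\nabla_xL(x_k,y_{k+1},z_{k+1})$. □

Let $w^*$ be a K-K-T point and $H=\nabla_x^2L(w^*)$. Yabe and Yamashita [16, Theorem 5] obtained local Q-superlinear convergence of this method when $H$ is positive definite and $G_0$ is close to $H$. The second order sufficiency condition, however, makes $H$ positive definite only on the tangent space of the active constraints. The curvature condition $q_k^ts_k>0$ can therefore fail arbitrarily near $w^*$.

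The same difficulty has been present in SQP methods since Han [8], and the known remedies change the update. Powell [11] replaces $q_k$ by a combination of $q_k$ and $G_ks_k$. He proves R-superlinear convergence under the hypotheses that the iterates converge and the matrices obey certain bounds. Tapia [14] and Byrd, Tapia and Zhang [5] add an augmented Lagrangian term, and obtain a Q-rate when its parameter is large enough. Coleman and Conn [6] and Nocedal and Overton [10] update a reduced matrix, using an additional gradient or a skipping rule, and obtain two-step rates. Tangential approach of the iterates, which would remove the difficulty, appears as a hypothesis in the work of Boggs and Tolle [2]. The interior point BFGS method of Armand, Gilbert and Jan-Jégou [1] is for convex problems.

In this paper we leave the update unchanged and prove that the steps become tangential. We replace both hypotheses of [16, Theorem 5] by the condition that $G_0$ and $G_0-H$ are positive definite. The parameters are restricted to a subclass of those allowed in [16], and the starting point must satisfy an explicit inequality. Most nearby points satisfy it after one step without an update, provided that $G_0$ and $H$ are not proportional on the tangent space. To our knowledge, no earlier theorem establishes Q-superlinear convergence of the plain BFGS update for a general class of problems with indefinite $H$.

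The proof uses a feature that is normally treated as an error term: the step size $1-\eta_k$ stays below one. On convex quadratics, the convex Broyden class preserves the inequality $G_k\succeq H$. This goes back to Fletcher [7]; see also Rodomanov and Nesterov [13], from whom we take the variational formula and the trace argument in Subsection 2.2. On other functions the inequality can be lost, and in [12] it is restored by rescaling the matrix at each iteration. We show that damping protects it without rescaling. A matrix close to $G_{k+1}-H$ annihilates $s_k$, and on the orthogonal complement its eigenvalues are at least of order $\eta_{k-1}$. This margin is much larger than the secant errors. It also prevents the tangential error from shrinking as fast as the infeasibility.

Section 2 develops this argument for an abstract iteration. Section 3 applies it to Algorithm I and estimates the set of admissible starting points. Section 4 treats the Q-rate in a part of the variables. The Appendix contains the proof of the main lemma.

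## 2. General theory on damped quasi-Newton iterations

Norms are Euclidean. We write $a\lesssim b$ or $a=O(b)$ for a bound with a constant independent of the iteration, and $a\asymp b$ if $a\lesssim b\lesssim a$.

Let $H$ be a symmetric $n\times n$ matrix that is positive definite on a subspace $\mathcal T$. If the columns of $U$ form a basis of $\mathcal T$, put

$$K=U(U^tHU)^{-1}U^t,\qquad \Pi=KH.$$

Thus $\Pi$ is a projection onto $\mathcal T$.

We consider points $w$ that have a part $x\in\mathbb R^n$, an error measure $\varepsilon=\varepsilon(w)\ge0$ and an infeasibility $V=V(w)\ge0$. A target $x^*$ is fixed.

**Algorithm X**

Given $(w,G)$, compute a direction $p$, a damping $\eta\in[0,1)$, a vector $q$, and a point $w_+$ with $x_+=x+s$, where $s=(1-\eta)p$. Set $G_+=\mathcal B_\phi(G,s,q)$ with $\phi\in[0,1]$, and repeat. □

Fix $\tau\in(0,1/4]$. We assume that for each pair $0<\lambda_-\le\lambda_+$ there is an $\bar\varepsilon>0$ with the following property. If $\varepsilon\le\bar\varepsilon$ and $\lambda_-I\preceq G\preceq\lambda_+I$, then $p,\eta,q,w_+$ are defined, and the following estimates hold with constants that may depend on $\lambda_\pm$.

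**(XA1)** $\eta\asymp\varepsilon^\tau$ and $\|q-Hs\|\lesssim\varepsilon\|s\|$.

**(XA2)** $\|p\|\lesssim\varepsilon$, $\ \operatorname{dist}(p,\mathcal T)\lesssim V+\varepsilon^2$, and
$$x-x^*=-(I+K(G-H))p+O(\eta V+\varepsilon^2).$$

**(XA3)** $\varepsilon_+\lesssim\eta\varepsilon+\|(G-H)p\|$ and $V_+\lesssim\eta V+\varepsilon^2$.

In particular, $\varepsilon_+\lesssim\varepsilon$. For an initial matrix $G_0$, let $Q:\mathcal T\to\mathcal T$ be the restriction of $KG_0$, and define

$$\Gamma(x)=\min_{\kappa\in\mathbb R}\|(Q-\kappa I)\,\Pi(x-x^*)\|. \tag{2.1}$$

This measures how far the tangential error is from being an eigenvector of $Q$.

The update (1.2) is invariant under linear changes of variables, and such changes affect the assumptions and $\Gamma$ only through constants. Choose an $H$-orthonormal basis of $\mathcal T$ and complete it by a basis of $\ker\Pi$. In the proofs of this section we use these coordinates, in which

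$$H=\operatorname{diag}(I,H_2),\qquad K=\Pi=H\Pi=\operatorname{diag}(I,O). \tag{2.2}$$

Nothing is assumed about $H_2$. We write $v^\perp=v-\Pi v$. If $F\succeq0$ is bounded, then the block triangular matrix $I+\Pi F$ has a bounded inverse.

### 2.1. The effect of one damped step

For $F\succeq0$ and a vector $p$ with $p^tHp>0$, define

$$\omega=(p^tFp)^{1/2},\qquad \nu=\frac{\|p^\perp\|}{\|p\|},\qquad |v|^2=v^tFv+\frac{(v^tHp)^2}{p^tHp}.$$

Let $\theta$ and $\beta$ be the least constants, possibly infinite, such that $\|v\|\le\theta|v|$ and $\|v^\perp\|\le\beta|v|$ for all $v$. The subscript $+$ marks the same quantities for a second pair $(F_+,p_+)$.

**Lemma 1** *Let $F,F_+\succeq0$ have norms at most $M$. Suppose that $\omega>0$, $\beta\le M$, $\eta>0$, $\theta\eta\le1$, and*

$$F_+p=0,\qquad (I+\Pi F_+)p_+=(\eta I+\Pi F)p+\rho, \tag{2.3}$$

$$\|p^\perp\|\le\zeta\omega,\qquad\|\rho\|\le\zeta\eta\omega, \tag{2.4}$$

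$$\min_{\ell\in\mathbb R}|v-\ell p|\le(1+\delta)(v^tF_+v)^{1/2}\quad\text{for all }v. \tag{2.5}$$

*There is a $\bar\chi>0$ such that the following statements hold if $0\le\eta,\zeta,\delta\le\bar\chi$. The number $\bar\chi$ and all constants depend only on $H$, $\mathcal T$ and $M$.*

*(a) Put $S=\eta\|p\|^2+\omega^2$. Then $p^tHp_+\asymp S$, $\ p_+^tHp_+\asymp\|p_+\|^2>0$, and*
$$\nu_+\lesssim\zeta\eta\,\omega\|p\|/S\lesssim\zeta\eta^{1/2}.$$

*(b) $\theta_+\le(1+\delta)\theta+C\eta^{-1/2}$ and $\beta_+\le(1+\delta)\beta+C\zeta$.*

*(c) The vector $b_+=p_+-\kappa p$, with $\kappa$ chosen so that $b_+^tHp_+=0$, satisfies*
$$\|b_+^\perp\|\lesssim\zeta\omega_++(\zeta\eta+\nu)\omega.$$

*(d) If there is a vector $b$ with $Fb=Fp$, $b^tHp=0$ and $\|b^\perp\|\le\bar\chi\omega$, then $\omega_+\gtrsim\omega/\theta^2$.*

The proof is in the Appendix. Part (b) is the margin described in the Introduction. Part (d) bounds the decrease of the step from below, and part (c) supplies the vector that (d) requires at the next iteration.

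### 2.2. Local and superlinear convergence

**Theorem 1** *Assume (XA1)–(XA3), and let $G_0$ and $G_0-H$ be positive definite. There are constants $\sigma,C>0$ with the following property. If*

$$0<\varepsilon_0\le\sigma\qquad\text{and}\qquad V_0+\varepsilon_0^{1+\tau}\le\sigma\,\Gamma(x_0), \tag{2.6}$$

*then Algorithm X is well defined for every choice of $\phi_k\in[0,1]$, and:*

*(a) $q_k^ts_k\ge C^{-1}\|s_k\|^2>0$ and $C^{-1}I\preceq G_k\preceq CI$ for all $k$;*

*(b) $\displaystyle\sum_k\frac{\operatorname{dist}(s_k,\mathcal T)}{\|s_k\|}\le C$ and $\displaystyle\sum_k\frac{\|(G_k-H)s_k\|^2}{\|s_k\|^2}\le C$;*

*(c) $\sum_k(\varepsilon_{k+1}/\varepsilon_k)^2\le C$, and $\varepsilon_k\le(C/k)^{k/2}\varepsilon_0$ for $k\ge1$.*

**Proof.** Put

$$\lambda_-=\tfrac12\min\{1,\lambda_{\min}(G_0)\},\qquad \lambda_+=2\max\{1,\lambda_{\max}(G_0)\},\qquad \bar\beta=2\lambda_{\min}(G_0-H)^{-1/2},$$

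and define

$$F_0=G_0-H,\qquad F_{j+1}=\mathcal B_{\phi_j}(G_j,s_j,Hs_j)-H.$$

The secant equation gives $F_{j+1}p_j=0$. Let $\omega_j,\nu_j,|\cdot|_j,\theta_j,\beta_j$ be the quantities of Subsection 2.1 for $(F_j,p_j)$. For $j\ge1$, let $b_j=p_j-\kappa_jp_{j-1}$, with $\kappa_j$ chosen so that $b_j^tHp_j=0$. Set $b_0=0$, $\varepsilon_{-1}=\varepsilon_0$, and

$$a_j=\frac{\omega_j^2}{\|p_j\|^2},\qquad \zeta_j=C_0\,\frac{V_j+\varepsilon_{j-1}\varepsilon_j/\eta_j}{\omega_j},\qquad \delta_j=C_0\,\varepsilon_{j-1}\theta_j^2,\qquad \xi_j=\frac{\|b_j^\perp\|}{\omega_j},$$

$$\chi_j=\eta_j+\zeta_j+\delta_j+\theta_j\eta_j+\xi_j.$$

The constant $C_0\ge1$ is fixed in Step 2. It is large enough that (XA2) gives $\|p_j^\perp\|\le\zeta_j\omega_j$.

We prove the following statement by induction on $k$.

**(H$_k$)** For all $j\le k$ the quantities above are defined and finite, and
$$\omega_j>0,\quad\varepsilon_j\le\bar\varepsilon,\quad\lambda_-I\preceq G_j\preceq\lambda_+I,\quad F_j\succeq0,\quad\|G_j-H-F_j\|\le1,\quad\beta_j\le\bar\beta.$$
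Moreover $\sum_{j\le k}\chi_j\le\bar\chi$.

Here $\bar\chi$ is a small constant, no larger than that of Lemma 1. We fix $\bar\chi$ first and $\sigma$ last. No implied constant depends on $k$ or $\sigma$.

Write $\Gamma_0=\Gamma(x_0)$. By (XA2) and (2.6), $\Gamma_0\lesssim\|x_0-x^*\|\lesssim\|p_0\|+\sigma\Gamma_0$. Since $F_0\succ0$, we obtain

$$\omega_0\asymp\|p_0\|\gtrsim\Gamma_0,\qquad\zeta_0\omega_0\lesssim V_0+\varepsilon_0^{2-\tau}\le\sigma\Gamma_0. \tag{2.7}$$

Hence $\zeta_0\lesssim\sigma$, $p_0^tHp_0>0$, $\theta_0,\beta_0\le\bar\beta/2$ and $\chi_0\lesssim\sigma^\tau$. This proves (H$_0$) for small $\sigma$. Now assume (H$_k$).

*Step 1: the matrices and the residuals.* Let $j\le k$ and $u=p_j/\|p_j\|$. Since $\omega_j\lesssim\|p_j\|$, we have $\nu_j\lesssim\zeta_j$. Therefore

$$q_j/\|s_j\|=Hu+O(\varepsilon_j)=u+O(\zeta_j+\varepsilon_j),$$

and so $q_j^ts_j\ge\|s_j\|^2/2$. The map $q\mapsto\mathcal B_\phi(G_j,u,q)$ is uniformly Lipschitz near $u$. Hence

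$$\|G_{j+1}-H-F_{j+1}\|\lesssim\varepsilon_j,\qquad G_{j+1}=\mathcal B_{\phi_j}(G_j,u,u)+O(\zeta_j+\varepsilon_j). \tag{2.8}$$

In an orthonormal basis that begins with $u$,

$$G_j=\begin{pmatrix}g_{11}&c^t\\c&G'\end{pmatrix},\qquad \mathcal B_{\phi}(G_j,u,u)=\begin{pmatrix}1&0\\0&G'-(1-\phi)cc^t/g_{11}\end{pmatrix}.$$

The lower block lies between the Schur complement of $g_{11}$ and $G'$. Its eigenvalues therefore lie between the extreme eigenvalues of $G_j$. The errors in (2.8) sum to $O(\bar\chi)$, so $\lambda_-I\preceq G_{k+1}\preceq\lambda_+I$ and $\|G_{k+1}-H-F_{k+1}\|\le1$.

Next, $g_{11}=1+a_j+O(\zeta_j+\varepsilon_{j-1})$. Consequently
$$\operatorname{tr}G_{j+1}\le\operatorname{tr}G_j-a_j+O(\zeta_j+\varepsilon_{j-1}),$$
which gives $\sum_{j\le k}a_j\lesssim1$. By (2.8) and the definition of $\zeta_j$,
$$\|(G_j-H)p_j\|\lesssim\omega_j+\varepsilon_{j-1}\varepsilon_j\lesssim\omega_j.$$
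Thus (XA3) yields

$$\varepsilon_{j+1}\lesssim\eta_j\varepsilon_j+\omega_j\lesssim(\eta_j+\sqrt{a_j})\,\varepsilon_j. \tag{2.9}$$

Since $\sum_{j\le k}(\eta_j^2+a_j)\lesssim1$, the arithmetic-geometric mean inequality gives

$$\varepsilon_j\le\Big(\frac C{j-i}\Big)^{(j-i)/2}\varepsilon_i\qquad(0\le i<j\le k+1). \tag{2.10}$$

In particular $\varepsilon_{k+1}\lesssim\sigma$. So $\varepsilon_{k+1}\le\bar\varepsilon$, and $p_{k+1}$ and $\eta_{k+1}$ are defined. For any fixed $N\ge1$ and $c>0$, (2.10) also implies

$$N^{j-i}\eta_j^{\,c}\lesssim\eta_i^{\,c}\qquad(0\le i\le j\le k+1), \tag{2.11}$$

with a constant that depends on $N$ and $c$.

*Step 2: the hypotheses of Lemma 1.* For $j\le k$, (XA2) and $x_{j+1}=x_j+(1-\eta_j)p_j$ give

$$x_{j+1}-x^*=-(\eta_jI+\Pi(G_j-H))p_j+O(\eta_jV_j+\varepsilon_j^2).$$

Compare this with (XA2) at $j+1$, and use (XA3) and (2.8). We obtain (2.3) for the pairs $(F_j,p_j)$ and $(F_{j+1},p_{j+1})$, with $\|\rho\|\lesssim\eta_jV_j+\varepsilon_{j-1}\varepsilon_j$. This is (2.4) for large $C_0$.

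For any $v$, formula (1.2) with $\phi_j\ge0$ gives

$$v^t(F_{j+1}+H)v\ \ge\ \min_\ell\,(v-\ell p_j)^tG_j(v-\ell p_j)+\frac{(v^tHp_j)^2}{p_j^tHp_j}.$$

The expression $v^tHv-(v^tHp_j)^2/p_j^tHp_j$ does not change when $v$ is replaced by $v_0=v-\ell p_j$. Therefore

$$v^tF_{j+1}v\ \ge\ \min_\ell\Big\{v_0^t(G_j-H)v_0+\frac{(v_0^tHp_j)^2}{p_j^tHp_j}\Big\}\ \ge\ (1-C\varepsilon_{j-1}\theta_j^2)\min_\ell|v_0|_j^2 .$$

The constants in this step do not depend on $C_0$, so we may fix $C_0$ larger than them. Since $1-\delta\ge(1+\delta)^{-2}$ for $0\le\delta\le1/2$, we get $F_{j+1}\succeq0$ and (2.5) with $\delta=\delta_j$. Hence Lemma 1 applies for each $j\le k$.

*Step 3: lower bounds for the steps.* Lemma 1(b) gives $\beta_{k+1}\le\exp(\bar\chi)(\bar\beta/2+C\bar\chi)\le\bar\beta$. With (2.11) it also gives

$$\theta_{j+1}\lesssim1+\sum_{i\le j}\eta_i^{-1/2}\lesssim\eta_j^{-1/2}\qquad(0\le j\le k). \tag{2.12}$$

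For $j\ge1$ we have $F_jb_j=F_jp_j$, so Lemma 1(d) yields

$$\omega_{j+1}\gtrsim\eta_{j-1}\,\omega_j\qquad(1\le j\le k). \tag{2.13}$$

For $j=0$ we use (2.6) instead. By (2.5), there is an $\ell$ with $\|p_1-\ell p_0\|\lesssim\omega_1$. Equation (2.3) gives $\omega_1\lesssim\|p_1\|\lesssim\|p_0\|$, so $|\ell|\lesssim1$. Put $d=\Pi p_0$ and $\kappa=1+\ell-\eta_0$. On $\mathcal T$ we have $Q=I+\Pi F_0$. Hence (2.3), (2.7) and (XA2) give

$$Qd=\kappa d+O(\omega_1+\sigma\Gamma_0),\qquad \Pi(x_0-x^*)=-Qd+O(\sigma\Gamma_0).$$

Apply $Q$ to the first relation and substitute the second. The result is $\Gamma_0\lesssim\omega_1+\sigma\Gamma_0$, and so

$$\omega_1\gtrsim\Gamma_0\ge\varepsilon_0^{1+\tau}. \tag{2.14}$$

In particular $\omega_{k+1}>0$. Together with Lemma 1(a), this shows that all quantities with index $k+1$ are defined.

*Step 4: comparison of $\varepsilon_j$ and $V_j$ with $\omega_j$.* Put $Y_j=\varepsilon_j/(\eta_{j-1}\omega_j)$. By (2.14), $Y_1\lesssim\eta_0^{-2}$. By (2.9), (2.13) and $\eta_j\lesssim\eta_{j-1}$, we have $Y_{j+1}\le C(Y_j+\eta_j^{-2})$. Summing this recursion and using (2.11), we find $Y_j\lesssim\eta_{j-1}^{-2}$, that is,

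$$\varepsilon_j\lesssim\omega_j/\eta_{j-1}\qquad(1\le j\le k+1). \tag{2.15}$$

For $1\le j\le k$ it follows that
$$\varepsilon_{j+1}\gtrsim\omega_{j+1}\gtrsim\eta_{j-1}^2\varepsilon_j\gtrsim\varepsilon_j^{1+2\tau}.$$
For $j=0$ the bound $\varepsilon_1\gtrsim\varepsilon_0^{1+2\tau}$ follows from (2.14). Since $\tau\le1/4$,

$$\eta_{j+1}\gtrsim\eta_j^{3/2},\qquad\varepsilon_j\lesssim\eta_j^4\qquad(0\le j\le k). \tag{2.16}$$

Next put $W_j=V_j/(\eta_{j-1}\omega_j)$. By (XA3), (2.6) and (2.14), $W_1\lesssim1$. By (XA3), (2.13) and (2.15),

$$W_{j+1}\lesssim W_j+\frac{\varepsilon_j}{\eta_j\eta_{j-1}^2}\lesssim W_j+1.$$

Hence $W_j\le C^j$. Also, by (2.15) and (2.16),

$$\frac{\varepsilon_{j-1}\varepsilon_j}{\eta_j\omega_j}\lesssim\frac{\varepsilon_{j-1}}{\eta_j\eta_{j-1}}\lesssim\eta_{j-1}^{3/2}.$$

These two bounds and (2.11) give

$$\zeta_j\lesssim C^j\eta_{j-1}\lesssim\eta_{j-1}^{7/8}\qquad(1\le j\le k+1). \tag{2.17}$$

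*Step 5: closing the induction.* Lemma 1(a) and (2.7) give $\nu_1\lesssim\sigma\eta_0$. For $2\le j\le k+1$, Lemma 1(a), (2.17) and (2.16) give

$$\nu_j\lesssim\zeta_{j-1}\eta_{j-1}^{1/2}\lesssim\eta_{j-2}^{7/8}\eta_{j-1}^{1/2}\lesssim\eta_{j-1}^{13/12}.$$

By Lemma 1(c),
$$\xi_{j+1}\lesssim\zeta_j+(\zeta_j\eta_j+\nu_j)\,\omega_j/\omega_{j+1}.$$
For $j=0$, (2.7) and (2.14) give $\xi_1\lesssim\sigma$. For $1\le j\le k$, (2.13) gives $\xi_{j+1}\lesssim\zeta_j+\nu_j/\eta_{j-1}$. This is $O(\sigma+\eta_0^{7/8})$ for $j=1$ and $O(\eta_{j-1}^{1/12})$ for $j\ge2$.

Finally, (2.12) gives $\delta_j+\theta_j\eta_j\lesssim\eta_{j-1}^{1/2}$ for $1\le j\le k+1$. Summing with (2.11), we obtain

$$\sum_{j\le k+1}\chi_j\lesssim\sigma+\eta_0^{1/12}\lesssim\sigma^{\tau/12}.$$

For small $\sigma$ the sum is at most $\bar\chi$. This proves (H$_{k+1}$).

All the estimates above now hold for every $k$. Statement (a) was proved in Step 1. Statement (b) follows from $\nu_j\lesssim\zeta_j$, from $\|(G_j-H)p_j\|\lesssim\sqrt{a_j}\,\|p_j\|$, and from $\sum a_j\lesssim1$. Statement (c) follows from (2.9) and (2.10). □

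## 3. Convergence properties of primal-dual interior point methods

We return to Algorithm I. For a vector $v>0$ and a direction $\Delta v$, put

$$\alpha(v,\Delta v)=\min\Big\{1,\ \gamma_k\min_{i:\,\Delta v_i<0}\big(-v_i/\Delta v_i\big)\Big\}.$$

We treat two of the step size rules in [16, 17]. In both, $\alpha_{yk}$ is $1$, $\alpha_{xk}$ or $\alpha_{zk}$.

**Step size rule A.** $\alpha_{xk}=\alpha_{zk}=\min\{\alpha(x_k,\Delta x_k),\alpha(z_k,\Delta z_k)\}$.

**Step size rule B.** $\alpha_{xk}=\alpha(x_k,\Delta x_k)$ and $\alpha_{zk}=\alpha(z_k,\Delta z_k)$.

Let $w^*$ be a K-K-T point, and put

$$\mathcal I=\{i:x_i^*=0\},\qquad\mathcal T=\{v:A(x^*)v=0,\ v_i=0\text{ for }i\in\mathcal I\},\qquad H=\nabla^2_xL(w^*).$$

We make the standard assumptions.

**(A1)** $f$ and $g$ have Lipschitz continuous second derivatives near $x^*$.

**(A2)** The rows of $A(x^*)$ and the coordinate vectors with indices in $\mathcal I$ are linearly independent.

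**(A3)** $z_i^*>0$ for $i\in\mathcal I$.

**(A4)** $H$ is positive definite on $\mathcal T$.

From now on

$$\varepsilon(w)=\|r_0(w)\|,\qquad V(w)=\|g(x)\|+x^tz.$$

Fix $0<\tau\le1/4$ and $0<c_1\le c_2$. The parameters are required to satisfy

$$c_1\varepsilon_k^\tau\le1-\gamma_k\le c_2\varepsilon_k^\tau,\qquad0\le\mu_k\le\tfrac12(1-\gamma_k)\pi_k. \tag{3.1}$$

Here $\pi_k=x_k^tz_k/n$ under rule A and $\pi_k=\min_i(x_k)_i(z_k)_i$ under rule B. Under rule B we also assume that $\mathcal I\neq\emptyset$. These choices satisfy condition (3.11) of [16] with both exponents equal to $\tau$. The essential addition is the lower bound on $1-\gamma_k$.

**Lemma 2** *Under (A1)–(A4) and (3.1), Algorithm I with rule A or B satisfies (XA1)–(XA3) at interior points near $w^*$, with $p=\Delta x$ and $\eta=1-\alpha_x$. Moreover $\varepsilon(w)\asymp\|w-w^*\|$, $V\lesssim\varepsilon$ and $\|w_+-w^*\|\lesssim\varepsilon$.*

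**Proof.** Let $G$ be positive definite on $\mathcal T$, and suppose that

$$J(w^*,G)(v,y',z')=(c,0,0).$$

By (A3), $v\in\mathcal T$ and $z_i'=0$ for $i\notin\mathcal I$. Hence $U^tGv=U^tc$. If $c=0$, then $v=0$, and (A2) gives $y'=0$ and $z'=0$. So $J(w^*,G)$ is nonsingular. For $G=H$ the same calculation gives $v=Kc$.

Since $J(w^*,H)=\nabla r_0(w^*)$, we have $\varepsilon\asymp\|w-w^*\|$. By compactness, $J(w,G)^{-1}$ is bounded for $w$ near $w^*$ and $\lambda_-I\preceq G\preceq\lambda_+I$. Clearly $\mu\lesssim\varepsilon^\tau V$ and $V\lesssim\varepsilon$. Hence $\|\Delta w\|\lesssim\varepsilon$ and $\|w_+-w^*\|\lesssim\varepsilon$. The bound on $q-Hs$ now follows from (A1).

The complementarity rows of the linear system are

$$-\frac{\Delta x_i}{x_i}-\frac{\Delta z_i}{z_i}=1-\frac\mu{x_iz_i}. \tag{3.2}$$

For $i\in\mathcal I$ the second term on the left is $O(\varepsilon)$, and for $i\notin\mathcal I$ the first is. Thus every relative decrease is at most $1+O(\varepsilon)$, and all three step sizes are $1-O(\varepsilon^\tau)$.

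By (3.1), the right-hand side of (3.2) is at least $(1+\gamma)/2$ for some $i$. Under rule B this holds for every $i$, and we take $i\in\mathcal I$. In either case
$$\alpha_x\le\frac{\gamma}{(1+\gamma)/2-O(\varepsilon)}.$$
Since $\varepsilon=o(1-\gamma)$, we get $\eta\gtrsim1-\gamma$. This proves (XA1), and also $\mu\lesssim\eta V$.

Taylor expansion of the linear system gives

$$J(w^*,H)(w+\Delta w-w^*)=-\big((G-H)p,0,0\big)+O(\mu+\varepsilon^2).$$

The $x$-part of the solution gives the last relation in (XA2). Since $w_+=w+\Delta w+O(\eta\varepsilon)$, we also obtain the first estimate in (XA3).

For $i\in\mathcal I$ we have $x_i\Delta z_i=O(\varepsilon^2)$. Hence $z_ip_i=\mu-x_iz_i+O(\varepsilon^2)$, and

$$(x_+)_i(z_+)_i=(1-\alpha_x)x_iz_i+\alpha_x\mu+O(\varepsilon^2).$$

For $i\notin\mathcal I$ the last formula holds with $\alpha_z$ in place of $\alpha_x$. Finally,
$$A(x^*)p=-g(x)+O(\varepsilon^2),\qquad g(x_+)=\eta g(x)+O(\varepsilon^2).$$
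These relations give the bounds on $\operatorname{dist}(p,\mathcal T)$ and $V_+$. □

Theorem 1 and Lemma 2 yield the main result.

**Theorem 2** *Assume (A1)–(A4). Apply Algorithm I with rule A, or with rule B if $\mathcal I\ne\emptyset$, and with parameters that satisfy (3.1). Let $G_0$ and $G_0-H$ be positive definite. There are constants $\sigma,C>0$ such that the following holds for every interior point $w_0$ with*

$$\|w_0-w^*\|\le\sigma,\qquad\|g(x_0)\|+x_0^tz_0+\|r_0(w_0)\|^{1+\tau}\le\sigma\,\Gamma(x_0), \tag{3.3}$$

*and for every sequence $\phi_k\in[0,1]$.*

*(a) All iterations are well defined, $q_k^ts_k\ge C^{-1}\|s_k\|^2>0$, and $C^{-1}I\preceq G_k\preceq CI$.*

*(b) The steps satisfy $\operatorname{dist}(s_k,\mathcal T)=o(\|s_k\|)$ and $\|(G_k-H)s_k\|=o(\|s_k\|)$.*

*(c) The sequence $\{w_k\}$ converges Q-superlinearly to $w^*$, and $\|w_k-w^*\|\le(C/k)^{k/2}\|w_0-w^*\|$ for $k\ge1$.* □

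Any $G_0=cI$ with $c>\max\{0,\lambda_{\max}(H)\}$ meets the hypothesis on the matrix. Condition (3.3) asks that the starting point be nearly feasible relative to its tangential error, and that this error not be close to an eigenvector of $Q$.

Such points exist when $Q$ is not a multiple of the identity. This means that $\dim\mathcal T\ge2$ and that $G_0$ and $H$ are not proportional as forms on $\mathcal T$. If $\dim\mathcal T\ge2$, almost every diagonal $G_0$ has the latter property. In that case one preliminary step produces (3.3) from most starting points.

**Corollary 1** *In the setting of Theorem 2, suppose that $Q$ is not a multiple of the identity. Omit the first update, so that $G_1=G_0$, and perform all later updates. Put*
$$\Omega_r=\{w:\|w-w^*\|<r,\ x>0,\ z>0\}.$$
*For small $r$ there is a set $\mathcal N_r$, of volume $O(r^\tau)\operatorname{vol}\Omega_r$, such that the conclusions of Theorem 2 hold from $w_1$ onward for every $w_0\in\Omega_r\setminus\mathcal N_r$.*

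**Proof.** Let $w_0\in\Omega_r$. By Lemma 2, $\|w_1-w^*\|\lesssim r$ and $V_1+\varepsilon_1^{1+\tau}\lesssim r^{1+\tau}$. Also

$$x_1-x^*=P(x_0-x^*)+O(r^{1+\tau}),\qquad P=I-(I+K(G_0-H))^{-1}.$$

The range of $P$ lies in $\mathcal T$, and $P=I-Q^{-1}$ on $\mathcal T$. The operator $Q$ is self-adjoint in the inner product given by $H$, and its eigenvalues exceed one. So $P$ maps $\mathbb R^n$ onto $\mathcal T$.

Let $\mathcal E_1,\dots,\mathcal E_l$ be the eigenspaces of $Q$. They are proper subspaces of $\mathcal T$. Every real $\kappa$ is bounded away from all but at most one of the distinct eigenvalues. Hence

$$\Gamma(x_1)\gtrsim\min_i\operatorname{dist}\big(\Pi(x_1-x^*),\mathcal E_i\big).$$

Thus (3.3) can fail at $w_1$ only if $\operatorname{dist}(P(x_0-x^*),\mathcal E_i)\lesssim r^{1+\tau}$ for some $i$. Each of these conditions confines $w_0$ to a slab of width $O(r^{1+\tau})$ about a hyperplane. Since $\operatorname{vol}\Omega_r\asymp r^{2n+m}$, the assertion follows. □

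Some starting points must be excluded, as the following example shows.

**Example.** Minimize $\frac12(x_1-1)^2+\frac12(x_2-1)^2+x_3-\frac12x_3^2$ subject to $x\ge0$. The point $x^*=(1,1,0)$, $z^*=(0,0,1)$ satisfies (A1)–(A4), and $H=\operatorname{diag}(1,1,-1)$. Corollary 1 applies with $G_0=\operatorname{diag}(2,3,1)$ and $\mu_k=0$.

Now start at any nearby interior point with $x_1=x_2=1$. The direction
$$\Delta x=-(G_0+X^{-1}Z)^{-1}\nabla f(x)$$
is a nonzero multiple of $(0,0,1)$. Hence $q^ts<0$, and no positive definite matrix satisfies the secant equation. If the update is skipped, the same situation recurs at the next iterate. □

The restrictions on the starting point and on $\dim\mathcal T$ can be removed by enlarging the problem.

**Corollary 2** *Assume (A1)–(A4), with $\mathcal T$ of any dimension, and let $G_0$ and $G_0-H$ be positive definite. Add two nonnegative variables to (1.1), and add $\frac12(x_{n+1}-1)^2+\frac12(x_{n+2}-1)^2$ to the objective. Given an interior point $w_0$ of the original problem, put $\varepsilon=\|r_0(w_0)\|$ and extend $w_0$ by*

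$$x_{n+1}=x_{n+2}=1+\sqrt\varepsilon,\qquad z_{n+1}=z_{n+2}=\varepsilon.$$

*Apply Algorithm I to the enlarged problem, with rule A, parameters (3.1) and initial matrix $\operatorname{diag}(G_0,2,3)$. Then the conclusions of Theorem 2 hold for the enlarged problem whenever $w_0$ is close enough to $w^*$. In particular, the original variables converge R-superlinearly.*

**Proof.** The enlarged problem satisfies (A1)–(A4), with Hessian $\operatorname{diag}(H,1,1)$ and tangent space $\mathcal T\times\mathbb R^2$. At the extended point the residual is $O(\sqrt\varepsilon)$ and $V=O(\varepsilon)$. The last two coordinates give $\Gamma\ge\sqrt{\varepsilon/2}$. Hence (3.3) holds for small $\varepsilon$. □

These results are local, and we have not analyzed a line search. The proof uses both the overestimate $G_0\succ H$ and the damping. It does not decide what happens for an arbitrary positive definite $G_0$, or for full steps. By Theorem 2(a), a safeguard that acts only when $q_k^ts_k/s_k^tG_ks_k$ falls below a sufficiently small constant is never invoked. Powell's rule with its usual constant $0.2$ may act when $G_0$ is large, and such runs are not covered.

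## 4. Superlinear convergence in $x$ and in $(x,z)$

A Q-rate for $\{w_k\}$ need not pass to a part of the variables. In a recent example for stabilized SQP, the primal error increases infinitely often although the primal-dual sequence converges Q-quadratically [15]. Boggs, Tolle and Wang [3] characterized the Q-rate in $x$ for SQP methods. For interior point methods, Martinez, Parada and Tapia [9] and Yabe and Yamashita [16, Theorem 7] characterized the Q-rate in a larger part of the variables, which in the notation of [16] is $(x,z)$. The latter theorem assumes that $\{(x_k,z_k)\}$ converges linearly. In our setting these rates can be proved outright, together with the rate in $x$ alone.

**Theorem 3** *Under the hypotheses of Theorem 2, including (3.3), we have $x_k\ne x^*$ for all $k$, and*

$$\sum_{k=0}^\infty\frac{\|w_{k+1}-w^*\|^2}{\|x_k-x^*\|^2}\le C. \tag{4.1}$$

*Consequently, every group of variables that contains $x$ converges Q-superlinearly. In particular this holds for $\{x_k\}$ and $\{(x_k,z_k)\}$.*

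**Proof.** We use the coordinates and notation of the proof of Theorem 1. For $k\ge1$, (2.15) gives $\eta_k\varepsilon_k\lesssim\omega_k$. For $k=0$ the same bound follows from (2.6) and (2.7). By (2.9),

$$\|w_{k+1}-w^*\|\lesssim\varepsilon_{k+1}\lesssim\omega_k=\sqrt{a_k}\,\|p_k\|.$$

By (XA2), (2.8) and the definition of $\zeta_k$,

$$(I+\Pi F_k)p_k=-(x_k-x^*)+O(\zeta_k\eta_k\omega_k).$$

The matrix on the left has a bounded inverse, and $\omega_k\lesssim\|p_k\|$. Hence $0<\|p_k\|\lesssim\|x_k-x^*\|$ when $\sigma$ is small. Since $\sum a_k\lesssim1$, we obtain (4.1).

The error of any group of variables that contains $x$ lies between $\|x_k-x^*\|$ and $\|w_k-w^*\|$. This gives the last assertion. □

Theorem 3 also applies to the runs in Corollary 1, from $w_1$ onward. By Theorem 2(b), the Dennis–Moré conditions (3.15) and (4.20) of [16] hold along these runs, even though every $G_k$ is positive definite and $H$ may be indefinite.

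## Appendix: Proof of Lemma 1

We use (2.2) throughout. Since $F\succeq0$ is bounded, $\|Fv\|\lesssim(v^tFv)^{1/2}$, and the same holds for $F_+$. Also $\omega\lesssim\|p\|$. Hence $\nu\lesssim\zeta$ and $p^tHp=(1+O(\zeta^2))\|p\|^2$. It follows that $|v|\lesssim\|v\|$, and so $\theta\gtrsim1$.

Since $F_+p=0$, equation (2.3) can be written as
$$(I+\Pi F_+)(p_+-\eta p)=\Pi Fp+\rho.$$
Thus $\|p_+-\eta p\|\lesssim\omega$ and $p_+^\perp=\eta p^\perp+\rho^\perp$. Therefore

$$\omega_+\lesssim\omega,\qquad\|p_+\|\lesssim\eta\|p\|+\omega,\qquad\|p_+^\perp\|\le2\zeta\eta\omega. \tag{A.1}$$

Multiplying (2.3) by $v^tH$ gives, for every $v$,

$$v^tHp_+=\eta\,v^tHp+(\Pi v)^tFp-(\Pi v)^tF_+p_++v^tH\rho. \tag{A.2}$$

**(a)** Take $v=p$ in (A.2). By (2.4) and (A.1),

$$(\Pi p)^tFp=\omega^2+O(\zeta\omega^2),\qquad(\Pi p)^tF_+p_+=-(p^\perp)^tF_+p_+=O(\zeta\omega^2),\qquad p^tH\rho=O(\zeta\eta\|p\|^2).$$

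Hence $p^tHp_+=(1+O(\zeta))S$, and so $\|p_+\|\gtrsim S/\|p\|$. The bounds on $\nu_+$ follow from (A.1) and $S\ge2\sqrt\eta\,\omega\|p\|$. Since $\nu_+$ is small, $p_+^tHp_+\asymp\|p_+\|^2$.

**(b)** Write $v=v_0+\ell p$, where $v_0$ minimizes $|\cdot|$ on the line $v+\mathbb Rp$. By (2.5), $|v_0|\le(1+\delta)|v|_+$. We bound the four terms of (A.2) for the vector $v_0$, using $\|v_0^\perp\|\le M|v_0|$, $F_+v_0=F_+v$ and $\theta\eta\le1$:

$$\begin{aligned}
\eta\,|v_0^tHp|&\lesssim\eta\|p\|\,|v_0|,\\
|(\Pi v_0)^tFp|&\le|v_0^tFp|+\|v_0^\perp\|\,\|Fp\|\lesssim\omega\,|v_0|,\\
|(\Pi v_0)^tF_+p_+|&\le|v^tF_+p_+|+\|v_0^\perp\|\,\|F_+p_+\|\lesssim\omega\,|v|_+,\\
|v_0^tH\rho|&\lesssim\theta|v_0|\,\zeta\eta\omega\le\omega\,|v_0|.
\end{aligned}$$

The definition of $|\cdot|_+$ and (A.1) also give $|v^tHp_+|\lesssim(\eta\|p\|+\omega)|v|_+$. Since $\ell\,p^tHp_+=v^tHp_+-v_0^tHp_+$, part (a) yields
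$$|\ell|\lesssim\frac{\eta\|p\|+\omega}{S}\,|v|_+.$$
Using $S\ge2\sqrt\eta\,\omega\|p\|$ and (2.4), we obtain

$$|\ell|\,\|p\|\lesssim\eta^{-1/2}|v|_+,\qquad|\ell|\,\|p^\perp\|\lesssim\zeta\,|v|_+. \tag{A.3}$$

Now use $\|v\|\le\theta|v_0|+|\ell|\,\|p\|$ and $\|v^\perp\|\le\beta|v_0|+|\ell|\,\|p^\perp\|$. This proves (b).

**(c)** The number $\kappa$ exists by (a). The vectors $p_+$ and $b_+$ lie on the same line parallel to $p$, so they share the minimizer $v_0$. Write

$$p_+=v_0+\ell_1p,\qquad b_+=v_0+(\ell_1-\kappa)p,\qquad|v_0|\le2\omega_+. \tag{A.4}$$

Since $|b_+|_+=\omega_+$, (A.3) gives $|\ell_1-\kappa|\,\|p^\perp\|\lesssim\zeta\omega_+$. From $\ell_1\,p^tHp=p^tHp_+-p^tHv_0$ we get

$$|\ell_1|\lesssim\frac{S+\|p\|\,\omega_+}{\|p\|^2}\lesssim\eta+\frac\omega{\|p\|}.$$

Hence $|\ell_1|\,\|p^\perp\|\lesssim(\zeta\eta+\nu)\omega$. The claim follows from $\|b_+^\perp\|\le\|p_+^\perp\|+|\kappa|\,\|p^\perp\|$ and (A.1).

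**(d)** The hypotheses on $b$ give $|b|=\omega$, and so $\|b\|\le\theta\omega$. Take $v=b$ in (A.2). The term $\eta\,b^tHp$ vanishes, and the other three satisfy

$$(\Pi b)^tFp=\omega^2-(b^\perp)^tFp\ge(1-C\bar\chi)\,\omega^2,$$

$$|(\Pi b)^tF_+p_+|\lesssim\theta\omega\omega_+,\qquad|b^tH\rho|\lesssim\theta\omega\cdot\zeta\eta\omega\le\zeta\omega^2.$$

On the left-hand side, (A.4) and $b^tHp=0$ give

$$|b^tHp_+|=|b^tHv_0|\lesssim\theta^2\omega\omega_+.$$

Since $\theta\gtrsim1$ and $\bar\chi$ is small, we conclude that $\omega^2\lesssim\theta^2\omega\omega_+$. □
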